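# Higher-Order Accuracy Estimates for Value Iteration in Smooth Concave Stochastic Growth Models

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Value iteration with piecewise linear interpolation on a mesh of size $h$ has known error bounds of order $h^2/(1-\beta)$ for the value function and $h/\sqrt{1-\beta}$ for the policy function. We improve both by changing the rule that extends the vertex values to the state space. We consider strongly concave growth models with interior solutions, uniformly continuous second derivatives, and a compact convex polyhedral state space. The new errors are $o(h^2)$ and $o(h)$. If the value function is of class $C^s$, $s>2$, then on fine meshes they are at most $Ch^s/(1-\beta)$ and $Ch^{s-1}$. Hölder second derivatives of the primitives guarantee some $s>2$. For mean-reverting shocks, $C$ depends on $\beta$ only through the smoothness constant of the value function, and the number of maximizations is bounded uniformly in $\beta$. The $C^s$ bounds are optimal among methods that use a prescribed grid.

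## 1. Introduction

Stochastic growth models are commonly solved by iterating the Bellman equation on a grid. The benchmark error analysis is that of Santos and Vigo (1995), published as Santos and Vigo-Aguiar (1998). For strongly concave models with interior solutions, piecewise linear interpolation gives a value error of order $h^2/(1-\beta)$ and a policy error of order $h/\sqrt{1-\beta}$. These authors remark that a smoother value function should permit higher orders. The obstacle is stability. Polynomial interpolation enlarges the supremum norm, and once the enlargement exceeds $1/\beta$ the contraction argument fails. The iteration may then diverge [see Judd and Solnick (1994)].

In this paper we overcome this obstacle for every discount factor, using the same vertices and one maximization per vertex in each iteration. We work under the hypotheses of Santos and Vigo on a compact convex polytope of dimension $d$, and add that the second derivatives of the primitives are uniformly continuous. Our main result (Theorem 3.6 and Corollary 3.7) gives errors $o(h^2)$ and $o(h)$. For a value function of class $C^s$ and sufficiently small $h$, it gives

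$$\|W-W^h\|\le \frac{C\,h^s}{1-\beta},\qquad \|g-g^h\|\le C\,h^{s-1}.$$

Hölder second derivatives of the primitives yield an explicit $s>2$. Larger values of $s$ are hypotheses on $W$.

When shocks are mean reverting, $C$ depends on $\beta$ only through the smoothness constant of $W$. The iteration converges locally, and a continuation procedure started from zero reaches the stated accuracy with $O(h^{-d}\log(1/h))$ maximizations, again uniformly in $\beta$. A second scheme is a global contraction, and improves on the benchmark orders in the interior without the added hypothesis.

Our analysis measures errors by their gradients. Strong concavity makes the linearized Bellman operator contract a suitable gradient seminorm. We construct an approximation operator of arbitrary order that enlarges this seminorm as little as we wish. We also show that an argument based on the supremum norm of the approximation operator cannot give our bounds.

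Earlier work has dealt with stability in several ways. Gordon (1995) and Stachurski (2008) use nonexpansive approximations, which by Theorem 4.2 cannot exceed order two. Bauer, Grüne and Semmler (2006) study cubic splines and illustrate their stability problems. Bokanowski et al. (2015) and Warin (2013) analyze nearly monotone schemes for Hamilton–Jacobi equations; Warin's proved rates are no better than those of linear interpolation. Santos (2000) bounds policy errors a posteriori by Euler residuals. The closest high-order estimates known to us are those of Gaggero, Gnecco and Sanguineti (2013) and Maran et al. (2024), both for finite horizons. The latter paper also smooths with a signed kernel, and its constant is exponential in the horizon.

Section 2 presents the model. Section 3 derives the error bounds. Section 4 applies them to a familiar example and proves the lower bounds. We conclude in Section 5.

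## 2. The Model and Preliminary Considerations

Let $K\subset R^l$ and $Z\subset R^m$ be compact convex polytopes with nonempty interiors. Put $S=K\times Z$, $d=l+m$ and $x=(k,z)$. The shock follows $z_t=\varphi(z_{t-1},\varepsilon_t)$ with $\{\varepsilon_t\}$ i.i.d. No density is required. Next period's capital $y$ is chosen in $\Gamma(x)\subset K$, and $\Omega$ is the graph of $\Gamma$. For $0<\beta<1$ the Bellman operator is

$$TV(x)=\max_{y\in\Gamma(x)}\{v(x,y)+\beta E\,V(y,\varphi(z,\varepsilon))\}.\tag{2.1}$$

Its fixed point is the value function $W$, and $g$ is the optimal policy. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the supremum norm, and $\operatorname{osc}f=\sup f-\inf f$.

**ASSUMPTION 1:** *$\Gamma$ is continuous with nonempty compact values, and every section $\{(k,y):(k,z,y)\in\Omega\}$ is convex.*

**ASSUMPTION 2:** *$v$ is continuous on $\Omega$ and $C^2$ on its interior, with $|v|,|Dv|,|D^2v|\le M$, where $M\ge1$. For some $0<\alpha\le L$, the function $v+\frac\alpha2|y|^2$ is concave in $(k,y)$ and $|D_{kk}v|\le L$.*

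**ASSUMPTION 3:** *If $x\in\operatorname{int}S$, then $(x,g(x))\in\operatorname{int}\Omega$ and $\varphi(z,\varepsilon)\in\operatorname{int}Z$ for all $\varepsilon$.*

**ASSUMPTION 4:** *$\varphi$ and its first two derivatives in $z$ are continuous, and these derivatives are bounded by $M$. For some $0\le\rho\le1$, both $|\partial z_t/\partial z_0|$ and $|\partial^2z_t/\partial z_0^2|$ are at most $M\rho^t$ for all $t\ge1$.*

These are the hypotheses of Santos and Vigo, with the continuity of $\Gamma$ made explicit. We use the following consequences from their paper (Section 2, Theorems 3.1–3.2 and Lemmas A.1–A.3). The operator $T$ is a contraction of modulus $\beta$ on $C(S)$, $W$ is concave in $k$, and $g$ is continuous. On $\operatorname{int}S$, $g$ is $C^1$ and $W$ is $C^2$ with bounded first and second derivatives.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Thus $\omega(c\delta)\le\max\{1,c\}\,\omega(\delta)$.

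**ASSUMPTION 5:** *$D^2v$ on $\operatorname{int}\Omega$ and the functions $D_{zz}\varphi(\cdot,\varepsilon)$ have a common modulus of continuity $\nu$, normalized so that $\nu(\delta)\ge\delta$.*

This is automatic when the second derivatives extend continuously to compact domains.

For an integer $p\ge2$, say that $f\in C(S)$ is of *type* $(p,\omega)$ if $f$ is $C^p$ on $\operatorname{int}S$, $D^pf$ has modulus $\omega$, and

$$\omega(1)\ge\max\{1,\|Df\|,\dots,\|D^pf\|\}.$$

Note that then $\omega(\delta)\ge\omega(1)\delta\ge\delta$ for $\delta\le1$. *Class $C^s$*, where $s=p+\theta$ and $0<\theta\le1$, means type $(p,A\delta^\theta)$. We call $A$ the smoothness constant.

Fix a polynomial degree $r\ge2$ and a number $\bar\rho<1$ with $\rho\sqrt\beta\le\bar\rho$. The *data* are $S,\alpha,L,M,\nu,r,\bar\rho$. Unless otherwise stated, constants depend only on the data, and $C$ may change from line to line. If $\rho<1$, which is what we mean by mean reversion, we take $\bar\rho=\rho$. **The constants are then independent of $\beta$.**

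Finally, let $F(x,\varepsilon)=(g(x),\varphi(z,\varepsilon))$, let $\{x_t\}$ be the optimal path from $x_0=x$, and put $Pf(x)=Ef(x_1)$. For $x\in\operatorname{int}S$ and $u\in R^d$ write $u_t=(\partial x_t/\partial x_0)u$. Let $\mathcal W^1$ be the space of functions in $C(S)$ that are $C^1$ with bounded gradient on $\operatorname{int}S$. By Assumption 3 and the boundedness of $DF$, established below, $P$ maps $\mathcal W^1$ into itself.

## 3. Theoretical Results

We first obtain bounds on the derivatives of optimal paths and use them to linearize $T$. We then define the algorithm and estimate its error.

### 3.1. Derivatives of the Value and Policy Functions

The following auxiliary result is a quantitative form of arguments going back to Montrucchio (1987, 1998) and Santos (1991). It is proved in Part I of the Appendix.

**THEOREM 3.1:** *Under Assumptions (1)–(5) there are a modulus $\omega_0$ and constants $C$ and $\lambda<1$, determined by the data, with the following properties.*

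*(a) $\beta^tE|u_t|^2\le C\lambda^t|u|^2$ for all $t$.*

*(b) $W$ is of type $(2,\omega_0)$. Each $DF(\cdot,\varepsilon)$ is bounded by $C$ and has modulus $C\omega_0$.*

*(c) Suppose that $D^2v$ and $D_{zz}\varphi(\cdot,\varepsilon)$ are Hölder with constant $M$ and exponent $\theta\in(0,1]$, where*

$$(L/\alpha)^{\theta/2}<1+\alpha/L.\tag{3.1}$$

*Then $W$ is of class $C^{2+\theta}$, with a smoothness constant determined by the data and $\theta$.*

Condition (3.1) holds for all small $\theta>0$.

By (a) and the Cauchy–Schwarz inequality we may fix $n$ such that $\beta^nE|u_n|\le|u|/2$. Following the usual construction of adapted norms in dynamical systems, define

$$|u|_x=\sum_{t=0}^{n-1}\beta^tE|u_t|,\qquad [f]=\sup_{x\in\operatorname{int}S,\ u\ne0}\frac{|Df(x)u|}{|u|_x}.$$

By (b) and the chain rule there is a constant $\Lambda$ such that

$$|u|\le|u|_x\le\Lambda|u|,\qquad |u|_{x'}\le\big(1+C\omega_0(|x-x'|)\big)|u|_x.\tag{3.2}$$

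Hence $[f]\le\|Df\|\le\Lambda[f]$, and $\mathcal W^1$ modulo constants is complete under $[\cdot]$. The seminorm enters only the proofs and is never computed. Put $\sigma=1/(6\Lambda)$.

**LEMMA 3.2:** *Under Assumptions (1)–(5), $[\beta Pf]\le(1-3\sigma)[f]$ for all $f\in\mathcal W^1$.*

PROOF: By the Markov property,

$$\beta E|u_1|_{x_1}=|u|_x-|u|+\beta^nE|u_n|\le|u|_x-\tfrac12|u|\le(1-3\sigma)|u|_x.$$

The claim follows since $D(Pf)(x)u=E\,Df(x_1)u_1$. ∎

Let $\Phi(x,y)$ be the maximand in (2.1) for $V=W$, and let $\ell(x,y)=W(x)-\Phi(x,y)$. Strong concavity gives $\ell(x,y)\ge\frac\alpha2|y-g(x)|^2$. For $e\in C(S)$, with $z'=\varphi(z,\varepsilon)$,

$$T(W+e)=W+\beta Pe+R(e),\tag{3.3}$$

$$R(e)(x)=\max_{y\in\Gamma(x)}\big\{-\ell(x,y)+\beta E\big(e(y,z')-e(g(x),z')\big)\big\}.$$

The choice $y=g(x)$ gives zero. Hence every maximizer $y$ satisfies

$$\tfrac\alpha2|y-g(x)|^2\le\ell(x,y)\le\beta E\big(e(y,z')-e(g(x),z')\big).\tag{3.4}$$

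**LEMMA 3.3:** *Let $e,e'\in\mathcal W^1$. Every maximizer for $W+e$ satisfies $|y-g(x)|\le2\|De\|/\alpha$ and $\ell(x,y)\le2\|De\|^2/\alpha$. Moreover, $R(0)=0$ and*

$$\|R(e)-R(e')\|\le\tfrac2\alpha\max\{\|De\|,\|De'\|\}\,\|D(e-e')\|.$$

PROOF: The right side of (3.4) is at most $\|De\|\,|y-g(x)|$, which gives the first two bounds. Using the maximizer $y$ for $e$ in the problem for $e'$, we get $R(e)(x)-R(e')(x)\le\|D(e-e')\|\,|y-g(x)|$. Now exchange $e$ and $e'$. ∎

### 3.2. Accuracy Estimates

Consider a conforming triangulation of $S$ into simplices of diameter at most $h$. No shape regularity is needed. Piecewise linear interpolation $I^h$ has norm one, and on each simplex

$$|f-I^hf|\le h\sup|Df|,\qquad |f-I^hf|\le\tfrac12h^2\sup|D^2f|\tag{3.5}$$

[cf. Santos and Vigo (1995, Lemma 3.4)]. Their algorithm iterates $I^hT$.

Our replacement for $I^h$ has two stages. First, on each simplex let $J^hf$ be a polynomial of degree at most $r$ that interpolates $f$ at suitable vertices within distance $Ch$. These vertices are specified in Part II of the Appendix. Second, fix a smooth probability density $\psi$ with compact support in $\operatorname{int}S$, and define

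$$A_\tau f(x)=\int f\big((1-\tau)x+\tau\xi\big)\psi(\xi)\,d\xi,\qquad B_\tau=\sum_{j=0}^rc_jA_{b^j\tau}.$$

Here $b\ge2$, $b^r\tau\le1$, and the weights are given by

$$\sum_{j=0}^rc_jX^j=\prod_{i=1}^r\frac{b^i-X}{b^i-1}.$$

These are the weights of Richardson extrapolation [cf. Sidi (2003)]. They alternate in sign, so setting $X=1$, $b^i$ and $-1$ gives

$$\sum_jc_j=1,\qquad\sum_jc_jb^{ij}=0\quad(1\le i\le r),\qquad\sum_j|c_j|=\prod_{i=1}^r\frac{b^i+1}{b^i-1}.\tag{3.6}$$

The last quantity tends to one as $b\to\infty$. Thus $B_\tau$ has high order and yet is almost an average.

**LEMMA 3.4:** *Let $h\le\tau$, with $h$ below a threshold depending on $S$ and $r$, and put $\Pi=B_\tau J^h$. Below, $C$ depends only on $S$ and $r$, and $C_b$ also on $b$.*

*(i) $\Pi$ is linear and preserves constants. The function $\Pi f$ is smooth, and $\Pi f(x)$ uses only vertex values within $C_b\tau$ of $x$. Also $\|D^i\Pi f\|\le C\tau^{-i}\|f\|$ for $i=0,1,2$.*

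*(ii) For $f\in\mathcal W^1$,*

$$\|f-\Pi f\|\le C_b\tau\|Df\|,\quad\|D^2\Pi f\|\le C\tau^{-1}\|Df\|,\quad\|D(\Pi f-B_\tau f)\|\le C\tfrac h\tau\|Df\|.$$

*(iii) If $f$ is of type $(p,\omega)$ with $p\le r$, then $\|D^i(f-\Pi f)\|\le C_b\tau^{p-i}\omega(\tau)$ for $i=0,1,2$.*

*(iv) If $f\in\mathcal W^1$ has a bounded continuous Hessian on $\operatorname{int}S$, then as $\tau\to0$, $D^2(f-\Pi f)$ stays bounded and tends to zero uniformly on compact subsets of $\operatorname{int}S$.*

The proof is in Part II of the Appendix. The next lemma is the key to stability.

**LEMMA 3.5:** *Under Assumptions (1)–(5) there are constants $a\ge1$, $b\ge2$ and $h_1>0$ such that $\Pi^h=B_{ah}J^h$ satisfies $[\Pi^hf]\le(1+\sigma)[f]$ for all $f\in\mathcal W^1$ and $h\le h_1$.*

PROOF: We have $DA_\tau f=(1-\tau)A_\tau Df$, and $A_\tau$ averages over points within $C\tau$ of $x$. By (3.2), $[A_\tau f]\le(1+C\omega_0(\tau))[f]$. The last bound in Lemma 3.4(ii) then gives

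$$[\Pi^hf]\le\Big\{\big(1+C\omega_0(b^rah)\big)\sum_j|c_j|+\frac Ca\Big\}[f],$$

with $C$ independent of $a$ and $b$. In view of (3.6), it suffices to choose $b$ large, then $a$ large, and then $h_1$ small. ∎

Fix these $a$ and $b$. Our algorithm iterates

$$T^h=\Pi^hT.$$

It evaluates (2.1) only at the vertices. As in Santos and Vigo, maximization and integration are taken to be exact.

**THEOREM 3.6:** *Under Assumptions (1)–(5) there are positive constants $c_*$, $h_0\le\frac12$, $C$ and $q<1$, determined by the data, such that the following holds for $h\le h_0$.*

*(a) $T^h$ maps $\mathcal B^h=\{V\in\mathcal W^1:[V-W]\le c_*h\}$ into itself. For $V,V'\in\mathcal B^h$,*

$$[T^hV-T^hV']\le q[V-V'],\qquad\|D^2(T^hV-W)\|\le\alpha/2.$$

*It has a unique fixed point $W^h$ in $\mathcal B^h$, and $[W^h-W]\le c_*h/4$.*

*(b) If $W$ is of type $(p,\omega)$ with $p\le r$, then*

$$\|W-W^h\|\le\frac{C}{1-\beta}\,h^p\omega(h),\tag{3.7}$$

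$$\|D(W-W^h)\|\le Ch^{p-1}\omega(h),\qquad\operatorname{osc}(W-W^h)\le Ch^p\omega(h)\log(1/h).\tag{3.8}$$

*In particular, these bounds always hold with $(p,\omega)=(2,\omega_0)$.*

PROOF: Let $\zeta=\Pi^hW-W$. By (3.3),

$$G(e):=T^h(W+e)-W=\zeta+\Pi^h(\beta Pe)+\Pi^hR(e).$$

Suppose $[e],[e']\le c_*h$. Lemmas 3.2 and 3.5 give

$$[\Pi^h\beta P(e-e')]\le(1+\sigma)(1-3\sigma)[e-e']\le(1-2\sigma)[e-e'].$$

Lemmas 3.3 and 3.4(i) give

$$[\Pi^h(R(e)-R(e'))]\le Ch^{-1}\|R(e)-R(e')\|\le Cc_*[e-e'].$$

By Lemma 3.4 and Theorem 3.1(b) we also have

$$[\zeta]\le Ch\,\omega_0(h),\qquad\|D^2G(e)\|\le C\big(\omega_0(h)+c_*+c_*^2\big).$$

Choose $c_*$ and then $h_0\le h_1$ so small that $Cc_*\le\sigma$, $[\zeta]\le\sigma c_*h/4$, and the last bound is at most $\alpha/2$.

Then $G$ contracts $[\cdot]$ with modulus $q=1-\sigma$. Since $G(0)=\zeta$, it preserves the ball. It therefore has a unique fixed point modulo constants. As $G(e+c)=G(e)+\beta c$ for constant $c$, exactly one representative $e$ is a true fixed point. It satisfies $[e]\le[\zeta]/\sigma\le c_*h/4$. This proves (a).

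For (b), put $\mu=h^p\omega(h)$. Lemma 3.4(iii) gives $\|\zeta\|\le C\mu$ and $[\zeta]\le C\mu/h$. Hence $[e]\le C\mu/h$, which is the first bound in (3.8). Now write

$$e=\beta Pe+\Delta,\qquad\Delta=\zeta+(\Pi^h-1)\beta Pe+\Pi^hR(e).$$

By Lemmas 3.2–3.4 and $[e]\le c_*h$,

$$\|\Delta\|\le C\mu+Ch[e]+C[e]^2\le C\mu.$$

Since $P$ has norm one on $C(S)$, (3.7) follows. Finally, $e=\sum_{t<j}(\beta P)^t\Delta+(\beta P)^je$ for every $j$. Lemma 3.2 gives $\operatorname{osc}e\le Cj\mu+Cq^j\mu/h$. Take the least $j$ with $q^j\le h$. ∎

**COROLLARY 3.7:** *Under the conditions of Theorem 3.6(b), problem (2.1) with $V=W^h$ has a unique maximizer $g^h(x)$ at every $x\in S$, and*

$$\|g-g^h\|\le Ch^{p-1}\omega(h).$$

*Following $g^h$ forever loses at most $Ch^{2p-2}\omega(h)^2/(1-\beta)$ in expected discounted return.*

PROOF: The Hessian bound in Theorem 3.6(a) makes the maximand $\alpha/2$-strongly concave in $y$. So $g^h$ is single-valued and continuous. The loss equals the expected discounted sum of $\ell(x,g^h(x))$ along the path generated by $g^h$. Both estimates now follow from Lemma 3.3 and (3.8). ∎

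Thus Assumptions (1)–(5) alone give errors $o(h^2)$ and $o(h)$. Under Theorem 3.1(c) the orders are $2+\theta$ and $1+\theta$. For $W$ of class $C^s$ and $r\ge s-1$, they are $s$ and $s-1$.

The contraction in Theorem 3.6 is local, so we must show how to reach $\mathcal B^h$. We combine three familiar devices: a reduced discount factor [e.g., Petrik and Scherrer (2008)], continuation over grids [Chow and Tsitsiklis (1991)], and a final constant shift [MacQueen (1966)].

**THEOREM 3.8:** *Let Assumptions (1)–(5) hold, and let $h=2^{-J}h_0$ for an integer $J\ge0$. There is a procedure that starts from the zero function and solves at most $Ch^{-d}\log(1/h)$ one-period problems (2.1), at $O(h^{-d})$ prescribed points. Whenever $W$ is of type $(p,\omega)$ with $p\le r$, its output satisfies (3.7), (3.8) and Corollary 3.7 in place of $W^h$.*

PROOF: For each mesh size $h'$ below, take a triangulation with $O(h'^{-d})$ vertices, obtained by uniform subdivision of a fixed one.

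*Initial stage.* For a small $\eta>0$ consider $\mathcal S=(1-\eta)I^\eta T$. This is a contraction of modulus at most $1-\eta$, and its fixed point $U^*$ has $\|U^*\|\le M/\eta$. Iterate from zero for the least number $j$ of steps with $(1-\eta)^j\le\eta^2$. The result $U$ has $\|U-U^*\|\le M\eta$.

To locate $U^*$, set

$$f=-\eta\sum_{t\ge0}\big((1-\eta)\beta P\big)^tW.$$

Lemma 3.2 gives $f\in\mathcal W^1$ and $[f]\le C\eta$. By (3.3),

$$(1-\eta)T(W+f)=W+f+(1-\eta)R(f).$$

Lemma 3.3 and (3.5) then yield $\|\mathcal S(W+f)-(W+f)\|\le C\eta^2$. Therefore $\|U^*-W-f\|\le C\eta$, and $\operatorname{osc}(U-W)\le C\eta$. By Lemma 3.4(i) and the bound on $[\zeta]$,

$$[\Pi^{h_0}U-W]\le C\eta/h_0+c_*h_0/4.$$

So $\Pi^{h_0}U\in\mathcal B^{h_0}$ for an $\eta$ determined by the data. The cost of this stage depends only on the data.

*Continuation.* Choose $j_0$ with $q^{j_0}\le1/8$. By Theorem 3.6(a), $j_0$ iterations of $T^{h'}$ take any element of $\mathcal B^{h'}$ to within $c_*h'/4$ of $W^{h'}$ in the seminorm. The result lies in $\mathcal B^{h'/2}$. Halving the mesh repeatedly, we reach $\mathcal B^h$ after $O(h^{-d})$ maximizations.

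*Final stage.* Let $V_j$ be the successive iterates of $T^h$, and take the least $j$ with $q^j\le h^r$. Fix $x^0\in S$ and return

$$V=V_j+\frac{V_{j+1}(x^0)-V_j(x^0)}{1-\beta}.$$

Write $V_j=W^h+c+f_0$ with $c$ constant and $f_0(x^0)=0$. Then $\|f_0\|+\|Df_0\|\le Ch^{r+1}$. Since $T^h$ is Lipschitz in the supremum norm, $V_{j+1}=W^h+\beta c+f_1$ with $\|f_1\|\le Ch^{r+1}$. Consequently

$$V-W^h=f_0+f_1(x^0)/(1-\beta).$$

As $h^{r+1}\le h^p\omega(h)$, the estimates for $W^h$ carry over to $V$. The Hessian bound holds for $V$ as well, so the proof of Corollary 3.7 applies. ∎

We next give a scheme that is a contraction on all of $C(S)$. It corrects $I^h$ by a high-order term computed on a coarser scale. Put $b=2$ and

$$\widehat\Pi^h=I^h+(1-I^h)B_\tau J^h,\qquad\tau=a'\delta,\qquad\delta=h/\sqrt{1-\beta}.$$

**THEOREM 3.9:** *Let Assumptions (1)–(4) hold. There are constants $a',\delta_1,C$, depending only on $S$ and $r$, such that for $\delta\le\delta_1$ the operator $\widehat\Pi^hT$ is a contraction of modulus $(1+\beta)/2$ on $C(S)$. Its fixed point $\widehat W^h$ has the following properties.*

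*(a) If $W$ is of type $(p,\omega)$ with $p\le r$, then $\|W-\widehat W^h\|\le C\delta^p\omega(\delta)$.*

*(b) For a fixed model, $\|W-\widehat W^h\|=O(h^2)$. Uniformly on compact subsets of $\operatorname{int}S$, $|W-\widehat W^h|=o(h^2)$, and every maximizer $y$ for $\widehat W^h$ satisfies $|y-g(x)|=o(h)$.*

PROOF: By (3.5) and Lemma 3.4(i), $\|\widehat\Pi^h\|\le1+C_1h^2/\tau^2$. Take $a'=\max\{1,\sqrt{2C_1}\}$, and take $\delta_1$ so that Lemma 3.4 applies. Then $\|\widehat\Pi^h\|\le1+(1-\beta)/2$, which gives the contraction. Since

$$W-\widehat\Pi^hW=(1-I^h)(W-B_\tau J^hW),\tag{3.9}$$

we obtain

$$\|W-\widehat W^h\|\le\frac{2}{1-\beta}\|W-\widehat\Pi^hW\|\le\delta^2\,\|D^2(W-B_\tau J^hW)\|.$$

Lemma 3.4(iii) gives (a), and Lemma 3.4(iv) gives the $O(h^2)$ bound.

For the rest we use upper limits, as in Barles and Souganidis (1991). Fix a sequence of triangulations with $h\to0$, and put $e^h=\widehat W^h-W$. Define

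$$\bar e=\sup_{x\in\operatorname{int}S}\ \limsup_{h\to0,\ x'\to x}h^{-2}|e^h(x')|<\infty.$$

Let $x^h\to x\in\operatorname{int}S$, and let $y^h$ be a maximizer for $\widehat W^h$ at $x^h$. By (3.4), $y^h\to g(x)$. With $z'=\varphi(z^h,\varepsilon)$,

$$\beta E\,e^h(g(x^h),z')\le(T\widehat W^h-W)(x^h)\le\beta E\,e^h(y^h,z').$$

Both arguments of $e^h$ converge to the interior point $F(x,\varepsilon)$. Fatou's lemma gives $\limsup h^{-2}|T\widehat W^h-W|(x^h)\le\beta\bar e$.

Now $e^h=\widehat\Pi^h(T\widehat W^h-W)+(\widehat\Pi^hW-W)$. The last term is $o(h^2)$ near $x$, by (3.9) and Lemma 3.4(iv). The operator $\widehat\Pi^h$ uses only values within $C\tau\to0$. Hence $\bar e\le\frac{1+\beta}2\bar e$, and $\bar e=0$. This is the assertion for the value function. Applying Fatou's lemma in (3.4) gives $|y^h-g(x^h)|=o(h)$ along every such sequence. ∎

REMARKS:

1. Suppose $\rho<1$ and $\omega$ does not depend on $\beta$, as is the case for $\omega_0$. The policy bound is then uniform in $\beta$. By (3.8), so is the value bound, up to an additive constant in $W^h$ and a factor $\log(1/h)$.

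2. From the second iteration of $T^h$ in $\mathcal B^h$ onward, every one-period problem is strongly concave.

3. Theorem 3.9(a) uses only the contraction property of $T$ on $C(S)$ and the smoothness of $W$. It therefore extends to nonconcave discounted problems with these two properties.

## 4. An Analysis of Some Growth Models

**Example 1.** *A One-Sector Stochastic Growth Model.* Let $v=\log(e^zk^\vartheta-y)$ and $\varphi=\rho z+\varepsilon$, with $0<\vartheta,\rho<1$. Take $Z=[-\bar z,\bar z]$ and $|\varepsilon|\le(1-\rho)\bar z$. Let $K\subset(0,\infty)$ be a sufficiently wide compact interval, and impose a sufficiently small positive floor on consumption. Assumptions (1)–(5) then hold for all $\beta\in[\frac12,1)$ with the same data, and

$$g=\vartheta\beta e^zk^\vartheta,\qquad W=\text{const}+\frac{\vartheta\log k}{1-\vartheta\beta}+\frac{z}{(1-\vartheta\beta)(1-\rho\beta)}.$$

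The derivatives of $W$ of each positive order are bounded uniformly in $\beta$. For any $r\ge2$ the errors are thus at most $Ch^{r+1}/(1-\beta)$ and $Ch^r$, with $C$ independent of $\beta$.

**Example 2.** *A Model with a Steady State between Grid Points.* We now obtain lower bounds by the standard device of hiding a perturbation from the grid. Let $S=[-1,1]^d$ and $\Gamma\equiv K$. Let $X\subset S$ be any set of $N$ points, and put $\delta=\frac14N^{-1/d}$. By comparison of volumes, some $x^*=(k^*,z^*)\in[-\frac12,\frac12]^d$ is at distance at least $\delta$ from $X$. Set $\varphi\equiv z^*$ and

$$v_f(x,y)=U_f(x)-|y-k^*|^2,\qquad U_f(x)=-|k-k^*|^2+f(x).$$

Fix $s=p+\theta>2$. Call the model *admissible* if $f$ and its derivatives up to order $p$ are bounded by one, and $D^pf$ is $\theta$-Hölder with constant one. Its value function is $W_f=U_f+m_f$, where

$$(1-\beta)m_f=\max_y\{-(1+\beta)|y-k^*|^2+\beta f(y,z^*)\}.$$

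The policy is the constant maximizer $y_f$, which solves

$$2(1+\beta)(y_f-k^*)=\beta D_kf(y_f,z^*).\tag{4.1}$$

Thus $|y_f-k^*|\le\frac14$. All admissible models satisfy Assumptions (1)–(5) with common data and $\rho=0$. Their value functions are of class $C^s$ with a common smoothness constant.

Let $\chi(\xi)=\exp(1-1/(1-|\xi|^2))$ for $|\xi|<1$, and $\chi=0$ otherwise. Then $\chi(0)=1$ and $0\le\chi(\xi)\le(1-|\xi|^2)_+$. For some $c_0=c_0(d,s)>0$ and all $0<H\le1$, the functions

$$f_H(x)=c_0H^s\chi\big((x-x^*)/H\big),\qquad\tilde f_H(x)=f_H(x)\,(k_1-k_1^*)/H$$

define admissible models. Here $k_1$ is the first coordinate of $k$. We have $m_0=0$ and $m_{f_H}=\beta c_0H^s/(1-\beta)$.

**THEOREM 4.1:** *Consider a deterministic method whose output depends on $v$ only through the functions $v(x,\cdot)$, $x\in X$. Its value error is at least $c_0\delta^s/(2(1-\beta))$ in some admissible model. Its policy error is at least $\beta c_0\delta^{s-1}/10$ in some admissible model.*

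PROOF: The functions $f_\delta$ and $\tilde f_\delta$ vanish on $X$, so the method returns the same output for them as for $f=0$. But $W_{f_\delta}(x^*)-W_0(x^*)=c_0\delta^s/(1-\beta)$. Also $|D_k\tilde f_\delta(x^*)|=c_0\delta^{s-1}$ and $\|D^2\tilde f_\delta\|\le1$. Hence (4.1) gives $\beta c_0\delta^{s-1}\le5|y_{\tilde f_\delta}-k^*|$, whereas $y_0=k^*$. ∎

With $N$ of order $h^{-d}$ and $\beta\ge\frac12$, these bounds match (3.7), Corollary 3.7 and Theorem 3.8 up to constants independent of $h$ and $\beta$.

The next result resembles Godunov's (1959) order barrier for monotone difference schemes.

**THEOREM 4.2:** *Let $\Pi$ be any map, linear or not, from functions on $X$ to $C(S)$. Suppose that $\Pi(f+c)=\Pi f+c$ for constant $c$, and that*

$$\|\Pi f-\Pi f'\|\le(1+\eta)\max_X|f-f'|,\qquad0\le\eta\le\tfrac12.$$

*Put $H=\min\{1,\delta/\sqrt{2\eta}\}$, with $H=1$ if $\eta=0$. In some admissible model, the fixed point $V$ of $\Pi T$ satisfies*

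$$\|V-W\|\ge\frac{c_0\,\delta^2H^{s-2}}{4(1-\beta)}.$$

PROOF: In model $f$, every $TV$ is $U_f$ plus a constant. Hence the fixed point is $V_f=\Pi U_f+n_f$, where

$$(1-\beta)n_f=\max_y\{-|y-k^*|^2+\beta\,\Pi U_f(y,z^*)\}.$$

Since $TV_f=U_f+n_f$, we have $|m_f-n_f|\le\beta\|V_f-W_f\|$.

Take $f=f_H$. As $H\ge\delta$, on $X$ we have $0\le f\le c_0H^s(1-\delta^2/H^2)$. Therefore

$$(1-\beta)(n_f-n_0)\le\beta(1+\eta)c_0H^s(1-\delta^2/H^2).$$

Subtracting this from $(1-\beta)(m_f-m_0)=\beta c_0H^s$ gives

$$\|V_f-W_f\|+\|V_0-W_0\|\ge\frac{c_0H^s}{1-\beta}\Big(\frac{\delta^2}{H^2}-\eta\Big)\ge\frac{c_0\,\delta^2H^{s-2}}{2(1-\beta)}.\qquad∎$$

For $\eta=0$, no nonexpansive rule that commutes with constants has worst-case order above two, however large $s$ is. A change in the interpolation rule was therefore necessary.

Suppose instead that only $\beta(1+\eta)\le1$, with $\beta\ge\frac23$ and $\delta\le\sqrt{1-\beta}$. The lower bound is then at least a constant times $(\delta/\sqrt{1-\beta})^s$. So Theorem 3.9(a) is optimal among rules whose norm ensures stability. Theorem 3.6 improves on all such rules by the factor $(1-\beta)^{s/2-1}$.

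## 5. Concluding Remarks

For smooth, strongly concave growth models with interior solutions, value iteration can attain the full order allowed by the smoothness of the value function. Under mean reversion this requires no extra power of the horizon in the value error, and none in the policy error or the number of maximizations.

Our constants have not been optimized. The smoothing radius $b^rah$ may be a large multiple of the mesh size, and we report no numerical experiments. The cost estimate counts maximizations and leaves aside the quadrature needed to evaluate $\Pi^h$ and the expectations. We do not know whether $T^h$ itself converges from every initial function.

## 6. Appendix

Part I proves Theorem 3.1. Part II constructs $J^h$ and proves Lemma 3.4.

### PART I
### Uniform Bounds on the Derivatives

All states in this part are interior. Write $u=(u^k,u^z)$, and write $H\langle u\rangle=H(u,u)$ for a symmetric bilinear form $H$.

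By Assumption 3 and dominated convergence, $\Phi$ is $C^2$ on $\operatorname{int}\Omega$. Let $H(x)=D^2\Phi(x,g(x))$, whose $yy$ block is at most $-\alpha I$. Differentiating the first-order condition gives $Dg=-H_{yy}^{-1}H_{yx}$ and

$$D^2W(x)(u,u')=H(x)\big((u,Dg\,u),(u',w)\big)\quad\text{for every }w,\tag{6.1}$$

$$D^2W(x)\langle u\rangle=\max_wH(x)\langle(u,w)\rangle.\tag{6.2}$$

The maximum is attained at $w=Dg\,u=u_1^k$. By the chain rule,

$$H(x)\langle(u,w)\rangle=D^2v\langle(u,w)\rangle+\beta E\Big\{D^2W(x_1)\langle(w,D_z\varphi\,u^z)\rangle+D_zW(x_1)\,D_{zz}\varphi\langle u^z\rangle\Big\}.\tag{6.3}$$

The finiteness of $\|DW\|$ and $\|D^2W\|$ is used to discard tails of series. Their values do not enter the constants.

*Step 1: Perturbations of capital.* Let $u^z=0$ and $Q_t=-D^2W(x_t)\langle u_t\rangle$. Concavity, and the choice $w=0$ in (6.2), give $0\le Q_t\le L|u_t|^2$. The optimal $w$ gives

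$$Q_t\ge\alpha|u_{t+1}|^2+\beta E_tQ_{t+1},$$

where $u_{t+1}$ is known at date $t$. It follows that $|u_{t+1}|^2\le Q_t/\alpha\le(L/\alpha)|u_t|^2$. It also follows that $\beta E_tQ_{t+1}\le\kappa Q_t$, with $\kappa=L/(L+\alpha)$.

Hence $\beta^tE|u_t|^2\le C\kappa^t|u|^2$. For any $\theta\in[0,1]$ satisfying (3.1), including $\theta=0$,

$$\beta^tE|u_t|^{2+\theta}\le C\kappa_\theta^t|u|^{2+\theta},\qquad\kappa_\theta=\kappa(L/\alpha)^{\theta/2}<1.\tag{6.4}$$

*Step 2: Mixed derivatives.* Let $u^z=0$ and $u'^k=0$. Put $u'_t=(0,(\partial z_t/\partial z_0)u'^z)$. Apply (6.1) with $w=0$ and the polarized form of (6.3), and iterate. The term in $D_{zz}\varphi$ vanishes, so

$$|D^2W(x)(u,u')|\le C\sum_t\beta^tE\big(|u_t|\,|u'_t|\big)\le C\sum_t\kappa^{t/2}|u|\,|u'|.$$

Thus $\|D_{kz}W\|\le C$. By (6.3), $|H_{yx}|\le C$. Therefore $\|Dg\|\le C$ and $|DF|\le C$.

*Step 3: General perturbations.* We have

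$$u^k_{t+1}=D_kg(x_t)u_t^k+D_zg(x_t)u_t^z,\qquad|u_t^z|\le M\rho^t|u|.$$

Solve this linear recursion. Apply (6.4) conditionally from date $j+1$ to the term introduced by $u^z_j$. With $\pi=2+\theta$, Minkowski's inequality and $\beta\rho^\pi\le\bar\rho^2$ give

$$\big(\beta^tE|u_t|^\pi\big)^{1/\pi}\le C\Big(\kappa_\theta^{t/\pi}+\bar\rho^{2t/\pi}+\sum_{j<t}\kappa_\theta^{(t-j-1)/\pi}\bar\rho^{2j/\pi}\Big)|u|.$$

Hence, for some $\lambda_\theta<1$,

$$\beta^tE|u_t|^{2+\theta}\le C\lambda_\theta^t|u|^{2+\theta}.\tag{6.5}$$

The case $\theta=0$ is (a), with $\lambda=\lambda_0$.

*Step 4: Bounds on $DW$ and $D^2W$.* The envelope conditions are $D_kW=D_kv$ and $D_zW=D_zv+\beta E\{D_zW(x_1)D_z\varphi\}$. Iteration gives $\|D_zW\|\le M^2/(1-\bar\rho)$, so $\|DW\|\le C$. By (6.2) and (6.3),

$$\big|D^2W(x)\langle u\rangle-\beta E\,D^2W(x_1)\langle u_1\rangle\big|\le C|u|^2.$$

Iterating and using (a) gives $\|D^2W\|\le C$.

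*Step 5: Continuity of $D^2W$.* Let $\{\tilde x_t\}$ be the optimal path from $\tilde x$ under the same shocks. Put

$$\Delta_t=\big(D^2W(x_t)-D^2W(\tilde x_t)\big)\langle u_t\rangle,$$

where $u_t$ is computed along $\{x_t\}$. Use the maximizer of (6.2) at $x$ as a feasible choice at $\tilde x$. In (6.3), the functions $g$, $F$, $D_z\varphi$ and $D_zW$ are Lipschitz with constants determined by the data. So Assumption 5 gives

$$\Delta_0\le C\nu(|x-\tilde x|)|u|^2+\beta E\Delta_1.$$

Iterating, we obtain

$$\Delta_0\le C\sum_t\beta^tE\big\{\nu(|x_t-\tilde x_t|)\,|u_t|^2\big\}.\tag{6.6}$$

Let $C_2\ge1$ be a Lipschitz constant of $F$, and define

$$\omega_0(\delta)=C\nu(\delta)+C\sum_t\lambda^t\nu\big(\min\{C_2^t\delta,\operatorname{diam}S\}\big).$$

This is a modulus, since the series converges uniformly. By (a), (6.6) and the symmetry between $x$ and $\tilde x$, $W$ is of type $(2,\omega_0)$ once $C$ is large enough. By (6.3), $H$ has modulus $C\omega_0$. Hence so do $Dg=-H_{yy}^{-1}H_{yx}$ and $DF$. This proves (b).

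For (c), take $\nu(\delta)=M\delta^\theta+\delta$, which is at most $C\delta^\theta$ for $\delta\le\operatorname{diam}S$. Integrate the derivative of $x_t$ along the segment from $x$ to $\tilde x$. Jensen's inequality and (6.5) give

$$\beta^tE|x_t-\tilde x_t|^{2+\theta}\le C\lambda_\theta^t|x-\tilde x|^{2+\theta}.$$

By Hölder's inequality and (6.5), the $t$-th term of (6.6) is at most $C\lambda_\theta^t|x-\tilde x|^\theta|u|^2$. Summation completes the proof. ∎

### PART II
### The Approximation Operator

The construction of $J^h$ is a form of local polynomial reproduction [cf. Wendland (2005)]. Fix points $\xi_i\in S$ that are unisolvent for polynomials of degree at most $r$. By continuity, there is $\delta_0\in(0,1)$ such that moving each point by at most $\delta_0$ preserves unisolvence. We may also require that the resulting Lagrange polynomials be uniformly bounded on the unit neighborhood of $S$.

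Let $h\le\delta_0$. For each simplex choose an interior point $x^0$, and put

$$\Xi(\xi)=x^0+(h/\delta_0)(\xi-x^0).$$

This map sends $S$ into $S$. Choose a vertex $w_i$ within $h$ of $\Xi(\xi_i)$. On the simplex, let $J^hf$ interpolate $f$ at the points $w_i$. Shared faces may be assigned to any simplex containing them.

We have $|\Xi^{-1}w_i-\xi_i|\le\delta_0$, and $\Xi^{-1}$ maps the simplex to within $\delta_0$ of $x^0$. Hence $\|J^hf\|\le C\|f\|$. For every polynomial $Q$ of degree at most $r$, we have on the simplex

$$|f-J^hf|\le C\sup_{x\in S,\ |x-x^0|\le Ch}|f(x)-Q(x)|.$$

Taking Taylor polynomials at $x^0$ gives

$$\|f-J^hf\|\le Ch\|Df\|,\qquad\|f-J^hf\|\le Ch^p\omega(h),\tag{6.7}$$

for $f\in\mathcal W^1$ and for $f$ of type $(p,\omega)$ with $p\le r$, respectively.

PROOF OF LEMMA 3.4: For $0<t\le1$, a change of variables gives

$$A_tf(x)=t^{-d}\int_Sf(w)\,\psi\big((w-(1-t)x)/t\big)\,dw.$$

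Thus $A_tf$ is smooth for every bounded measurable $f$, and $\|D^iA_tf\|\le Ct^{-i}\|f\|$ for $i\le2$. Since $\sum_j|c_j|\le3^r$, this proves (i). It also shows that

$$\|D^i(\Pi f-B_\tau f)\|\le C\tau^{-i}\|f-J^hf\|.\tag{6.8}$$

For (ii), combine (6.7) and (6.8) with the bounds $\|f-A_tf\|\le Ct\|Df\|$ and $\|D^2A_tf\|\le Ct^{-1}\|Df\|$. The last of these follows from $DA_tf=(1-t)A_tDf$.

For (iii), fix $x\in\operatorname{int}S$ and $i\le2$, and set

$$\phi(t)=D^iA_tf(x)=(1-t)^i\int D^if\big(x+t(\xi-x)\big)\psi(\xi)\,d\xi,\qquad0\le t\le1.$$

Then $\phi(0)=D^if(x)$, and $\phi$ is $C^{p-i}$. Its derivative of order $p-i$ involves only $D^jf$ with $1\le j\le p$, multiplied by polynomials in $t$ and $\xi-x$. By the definition of type, this derivative has modulus $C\omega$.

So $\phi$ differs from its Taylor polynomial at zero of degree $p-i\le r$ by at most $Ct^{p-i}\omega(t)$. By (3.6), the functional $\phi\mapsto\sum_jc_j\phi(b^j\tau)$ returns the value at zero of that polynomial. Hence

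$$\|D^i(B_\tau f-f)\|\le C_b\tau^{p-i}\omega(\tau).$$

Adding (6.8), and using (6.7) and $h\le\tau$, proves (iii).

For (iv), the identity $D^2A_tf=(1-t)^2A_tD^2f$ and $\sum_jc_j=1$ show that $D^2B_\tau f$ is bounded and converges to $D^2f$ uniformly on compact subsets of $\operatorname{int}S$. Since $J^h$ reproduces quadratics, $f-J^hf$ is $O(h^2)$ on $S$ and $o(h^2)$ on such subsets. At a given point, estimate (6.8) involves only values within $C_b\tau$. Applying it with $i=2$ completes the proof. ∎
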